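# One AM–GM Inequality Proves Sharpness Reduction in Multi-Pathway Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Lee (2026) showed that a linear network with $H$ parallel pathways of depth $L>2$ is flattest when its pathways share the target equally, which lowers the sharpness by the factor $H^{2/L-1}$. Their proof aligns the layers with the target, equalizes them along depth, derives an eigenvalue formula, and minimizes that formula. We give a direct proof. The layer gradients of a pathway have a telescoping product, and one AM–GM inequality turns this product into a bound that is affine in the pathway's share. Adding these bounds gives the theorem and its equality case. The lower bound uses neither alignment nor balance, so it holds at every global minimum.

## 1 Introduction

Gradient descent with step size $\eta$ is linearly stable at a minimum only if the *sharpness* there, the top Hessian eigenvalue, is at most $2/\eta$ (Wu et al., 2018). Training often runs close to this limit (Cohen et al., 2021). The flattest minima of a model are therefore the last to remain stable as the step size grows.

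Kim and Lee (2026) studied these minima for sums of parallel deep linear pathways. Their main theorem (Theorem 4.2 of their paper) says that an equal split minimizes the sharpness of each singular mode, and it gives the minimum value. They prove it for networks whose layers are aligned with the target and balanced along depth, where the sharpness has a closed formula.

The theorem needs neither that formula nor the reductions leading to it. The sharpness of a mode is a sum of squared gradient norms, and a lower bound on their product within each pathway is enough.

This note makes two contributions:

- **A Direct Proof:** We prove the theorem by one application of AM–GM, with no auxiliary lemma. The proof covers all global minima (Theorem 4.1).
- **Two Short Consequences:** We obtain the least sharpness of the full Hessian (Corollary 5.1) and the optimal split for unequal depths (Proposition 5.2).

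## 2 Related Work

**Parallel Pathways.** The model comes from Shi et al. (2022), who studied it under gradient flow. Kim and Lee (2026) analyze its curvature in the target-aligned coordinates of Saxe et al. (2014) and Ghosh et al. (2025). They derive $\lambda_i=L\sum_h\sigma_{hi}^{2-2/L}$ at depth-balanced minima and apply Jensen's inequality. We know of no other proof of their theorem.

**Flattest Minima of One Pathway.** Mulayoff and Michaeli (2020) found the least sharpness for $H=1$ by applying AM–GM to a telescoping product of layer gradients. Inequality (4) below is the rank-one case of their idea, which also appears in Elhishi et al. (2026). Marion and Chizat (2024) bound the least sharpness for scalar outputs, and Fang et al. (2026) determine it for general input covariance. Kamber and Parhi (2026) express the sharpness at every minimum, and the upper bound in Corollary 5.1 adapts an operator-norm estimate of theirs. These works treat a single pathway.

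**AM–GM with Constant Terms.** Padding AM–GM with constants is a classical way to bound a power by its tangent line (see Hardy et al., 1934). Our observation is that padding with $L-2$ constants minimizes over layers and over pathways in the same step.

## 3 Problem Setup

### 3.1 Network and Loss

The parameters $\Theta$ are matrices $W_{h\ell}\in\mathbb R^{d\times d}$, with $h\in[H]$ and $\ell\in[L]$. Put

$$
\Omega_h=W_{hL}\cdots W_{h1},\qquad M=\sum_{h=1}^H\Omega_h,\qquad \mathcal L=\tfrac12\|M-M_\star\|_F^2 .
$$

The target has an SVD $M_\star=U_\star\Sigma_\star V_\star^\top$, with singular values $\sigma_{\star1}\ge\dots\ge\sigma_{\star d}\ge0$ and unit singular vectors $u_{\star i},v_{\star i}$.

### 3.2 Mode-Wise Sharpness

The share of pathway $h$ in mode $i$ and the loss of that mode are

$$
\sigma_{hi}=u_{\star i}^\top\Omega_hv_{\star i},\qquad \mathcal L_i=\tfrac12r_i^2,\qquad r_i=\sum_h\sigma_{hi}-\sigma_{\star i}.
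$$

The *mode-wise sharpness* $\lambda_i$ is the top eigenvalue of $\nabla^2\mathcal L_i$. When $M=M_\star$ we have $r_i=0$, so $\nabla^2\mathcal L_i=\nabla r_i\nabla r_i^\top$ and

$$
\lambda_i=\|\nabla r_i\|^2=\sum_{h,\ell}g_{h\ell}^2,\qquad g_{h\ell}:=\|\nabla_{W_{h\ell}}\sigma_{hi}\|_F. \tag{1}
$$

### 3.3 Aligned and Depth-Balanced Networks

We use the following notions only to name the minimizers and to match the original statement.

A network is *aligned* (lies in the "SVS set") if $W_{h\ell}=Q_{h,\ell+1}\Sigma_{h\ell}Q_{h\ell}^\top$. Here each $\Sigma_{h\ell}$ is nonnegative and diagonal, each $Q_{h\ell}$ is orthogonal, $Q_{h1}=V_\star$, and $Q_{h,L+1}=U_\star$. It is *depth-balanced* if, in addition, $\Sigma_{h1}=\dots=\Sigma_{hL}$ for each $h$.

Choosing every $\Sigma_{h\ell}=(\Sigma_\star/H)^{1/L}$ gives $M=M_\star$. We call such a network *fully balanced*. In particular, the global minima are exactly the networks with $M=M_\star$.

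Kim and Lee define $\lambda_i$ at aligned networks by differentiating in the diagonal entries of the $\Sigma_{h\ell}$. This gives the same number as (1), as checked in Appendix A.2.

## 4 Sharpness Reduction from One Inequality

This section states the theorem and shows the argument in the original coordinates. Appendix A.1 contains the complete proof.

### 4.1 Main Theorem

**Theorem 4.1 (Equal Shares Minimize Sharpness).** *Let $L>2$. At every global minimum and for every mode $i$,*

$$
\lambda_i\ \ge\ \lambda_i^{\min}:=L\,H^{\frac2L-1}\,\sigma_{\star i}^{2-\frac2L}. \tag{2}
$$

*Equality forces $\sigma_{1i}=\dots=\sigma_{Hi}=\sigma_{\star i}/H$. Conversely, equality holds at every depth-balanced minimum with these shares, and so at every fully balanced network.*

Restricted to depth-balanced minima, this is the theorem of Kim and Lee, including uniqueness of the optimal split. Dividing $\lambda_i^{\min}$ by its value at $H=1$ gives their factor $H^{2/L-1}$.

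### 4.2 The Argument in Aligned Coordinates

In an aligned network, the share of a pathway is a monomial $\sigma_{hi}=\theta_1\cdots\theta_L$ in the $i$-th diagonal entries of its layers. Each variable occurs in all but one of the $L$ partial derivatives, so these derivatives multiply to $\sigma_{hi}^{L-1}$. Apply AM–GM to their squares together with $L-2$ ones:

$$
g_{h1}^2+\dots+g_{hL}^2+(L-2)\ \ge\ (2L-2)\,\sigma_{hi}. \tag{3}
$$

In units where $\sigma_{\star i}=H$, summing over $h$ gives $\lambda_i\ge LH$, which is (2). Equality holds when every $\theta_\ell=1$.

Nothing here requires equal layers. Alignment was used only to evaluate the product of the derivatives. For general matrices, Cauchy–Schwarz gives the same value as a lower bound.

## 5 Consequences

The two results below are proved in Appendix B. Neither is needed for Theorem 4.1.

### 5.1 Sharpness of the Full Hessian

Kim and Lee pass from modes to the whole loss through the Hessian restricted to aligned networks. Their value remains correct when all minima and all perturbations are allowed.

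**Corollary 5.1 (Least Sharpness).** *Let $L>2$. The minimum of $\lambda_{\max}(\nabla^2\mathcal L)$ over all global minima is $\lambda_1^{\min}$. Fully balanced networks attain it, and every minimizer has $\sigma_{h1}=\sigma_{\star1}/H$ for all $h$.*

Hence no global minimum is linearly stable when $\eta\lambda_1^{\min}>2$.

### 5.2 Pathways of Unequal Depth

For unequal depths, Kim and Lee derive Lagrange conditions for the best depth-balanced split. Our affine bound shows that their solution is optimal among all minima.

**Proposition 5.2 (Unequal Depths).** *Let pathway $h$ have depth $L_h>2$, and let $\sigma_{\star i}>0$. There are unique numbers $s_h>0$ with $\sum_hs_h=\sigma_{\star i}$ for which $(2L_h-2)s_h^{1-2/L_h}$ does not depend on $h$. The minimum of $\lambda_i$ over all global minima is $\sum_hL_hs_h^{2-2/L_h}$.*

## 6 Discussion

The original proof is elementary, and it shares with ours the rank-one identity (1). It also decouples the network into scalar modes, restricts to equal layers, and establishes an eigenvalue formula before invoking Jensen's inequality. Our lower bound drops those three steps. In the original coordinates, all that remains is (3) and a sum.

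One could also reach all global minima by running the argument of Mulayoff and Michaeli in each pathway and then applying Jensen's inequality. That route has two successive minimizations, each with its own equality case. The padded inequality has one. It also explains the hypothesis $L>2$: there is then at least one constant term, and equality ties every gradient in every pathway to that constant.

Some inequality of this kind must remain, because on depth-balanced minima the theorem is equivalent to the power-mean inequality with exponent $2-2/L$. Nor can (3) in general be written as a sum of squares of polynomials. For $L=3$ it reads

$$
\theta_2^2\theta_3^2+\theta_1^2\theta_3^2+\theta_1^2\theta_2^2+1-4\theta_1\theta_2\theta_3\ge0,
$$

and Choi and Lam (1977) showed that this quartic is not such a sum.

## 7 Conclusion

Sharpness reduction by parallel pathways follows from a telescoping product and one AM–GM inequality, and it holds without alignment or depth balance. This note concerns the geometry of minima only. It does not address Kim and Lee's separate results on training dynamics and the return threshold.

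## Appendix A Sharpness Reduction at Every Global Minimum

### A.1 Proof of Theorem 4.1

Put $s=\sigma_{\star i}/H$ and $c=s^{2-2/L}$, so that $\lambda_i^{\min}=HLc$.

**The product of the gradients.** Fix $h$. For $0\le\ell\le L$, let

$$
x_\ell=W_{h\ell}\cdots W_{h1}v_{\star i},\qquad y_\ell^\top=u_{\star i}^\top W_{hL}\cdots W_{h,\ell+1}.
$$

For $\ell\in[L]$ we have $\sigma_{hi}=y_\ell^\top x_\ell=y_\ell^\top W_{h\ell}x_{\ell-1}$. The gradient in $W_{h\ell}$ is therefore $y_\ell x_{\ell-1}^\top$, and $g_{h\ell}=\|y_\ell\|\|x_{\ell-1}\|$. Since $\|x_0\|=\|y_L\|=1$, Cauchy–Schwarz gives

$$
\prod_{\ell=1}^Lg_{h\ell}=\prod_{\ell=1}^{L-1}\|y_\ell\|\|x_\ell\|\ \ge\ |\sigma_{hi}|^{L-1}. \tag{4}
$$

**The lower bound.** If $s=0$, then (2) is trivial, and $\lambda_i=0$ forces every $\sigma_{hi}=0$ by (4). So let $s>0$. Consider the $L$ numbers $g_{h\ell}^2/c$ together with $L-2$ ones. By (4) and $c^L=s^{2L-2}$, these $2L-2$ numbers have product at least $(|\sigma_{hi}|/s)^{2L-2}$. AM–GM gives

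$$
\frac1c\sum_{\ell=1}^Lg_{h\ell}^2+(L-2)\ \ge\ (2L-2)\,\frac{\sigma_{hi}}s. \tag{5}
$$

Sum over $h$, using (1) and $\sum_h\sigma_{hi}=Hs$. This gives $\lambda_i/c+H(L-2)\ge H(2L-2)$, that is, $\lambda_i\ge HLc$.

**Equality.** If $s>0$ and $\lambda_i=HLc$, then (5) is tight for every $h$, so the $2L-2$ numbers are equal. Since $L>2$, one of them is $1$, and hence all are. The left side of (5) is then $2L-2$, so $\sigma_{hi}=s$.

Conversely, take a depth-balanced minimum whose shares in mode $i$ all equal $s\ge0$. Every $\Sigma_{h\ell}$ has $i$-th entry $s^{1/L}$, so $g_{h\ell}=\|y_\ell\|\|x_{\ell-1}\|=s^{(L-1)/L}$. By (1), $\lambda_i=HLc$. $\square$

### A.2 Agreement with the Original Definition

At an aligned minimum, let $\theta_{h\ell}$ be the $i$-th diagonal entry of $\Sigma_{h\ell}$. Varying it moves $W_{h\ell}$ along the unit-norm matrix $E_{h\ell}=Q_{h,\ell+1}e_ie_i^\top Q_{h\ell}^\top$. These directions belong to different layers, so they are orthonormal. The gradient found in A.1 is

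$$
y_\ell x_{\ell-1}^\top=\Big(\prod_{k\ne\ell}\theta_{hk}\Big)E_{h\ell}.
$$

Thus $\nabla r_i$ lies in the span of these directions. Restricting $\nabla r_i\nabla r_i^\top$ to the coordinates $\theta_{h\ell}$ therefore leaves its top eigenvalue unchanged.

## Appendix B Proofs of the Consequences

### B.1 Proof of Corollary 5.1

Let $\Delta=(\Delta_{h\ell})$ be a unit direction in parameter space. The derivative of $M$ along $\Delta$ is

$$
\dot M=\sum_{h,\ell}W_{hL}\cdots W_{h,\ell+1}\,\Delta_{h\ell}\,W_{h,\ell-1}\cdots W_{h1}.
$$

At a global minimum, the second derivative of $\mathcal L$ along $\Delta$ is $\|\dot M\|_F^2$, and that of $\mathcal L_1$ is $(u_{\star1}^\top\dot Mv_{\star1})^2\le\|\dot M\|_F^2$. Hence

$$
\lambda_{\max}(\nabla^2\mathcal L)\ge\lambda_1\ge\lambda_1^{\min}.
$$

By Theorem 4.1, equality throughout forces equal shares in mode $1$.

In a fully balanced network, every layer has operator norm $a=(\sigma_{\star1}/H)^{1/L}$. The triangle inequality and Cauchy–Schwarz give the matching upper bound

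$$
\|\dot M\|_F^2\le a^{2L-2}\Big(\sum_{h,\ell}\|\Delta_{h\ell}\|_F\Big)^2\le HL\,a^{2L-2}=\lambda_1^{\min}.\qquad\square
$$

### B.2 Proof of Proposition 5.2

Write $\mu$ for the common value, so that $s_h=\big(\mu/(2L_h-2)\big)^{L_h/(L_h-2)}$. The sum of these numbers increases continuously and strictly from $0$ to $\infty$ with $\mu$. Exactly one $\mu>0$ therefore gives the sum $\sigma_{\star i}$.

The derivation of (5) involves one pathway and works for any $s>0$ with $c=s^{2-2/L}$. With $L=L_h$ and $s=s_h$, it rearranges to

$$
\sum_{\ell=1}^{L_h}g_{h\ell}^2\ \ge\ L_hs_h^{2-2/L_h}+\mu(\sigma_{hi}-s_h).
$$

At a global minimum the last terms sum to zero over $h$, which gives the lower bound.

To attain it, take a depth-balanced minimum with $\sigma_{hi}=s_h$ and with every other mode split equally. There $g_{h\ell}=s_h^{1-1/L_h}$, so (1) gives equality. $\square$
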